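# Asymptotically optimal designs and exactly unbiased estimation for the fraction of variance explained by a model

Claude

*Autonomous unpublished manuscript*

## Abstract

The fraction of a tuning curve's variance explained by a fixed model, $r^2_{\rm ER}$, is usually estimated by showing $m$ stimuli equally often and correcting for noise. We find how many trials are needed when the design is optimized along with the estimator. Assume independent Gaussian noise of known variance, a signal-to-noise ratio of at least $s$, and a target root mean squared error $\epsilon$. Let $\epsilon\to0$ and $L=\ln(m\epsilon^2)\to\infty$. The least worst-case expected number of trials is $(1+o(1))\Lambda/(s\epsilon^2)+O(m)$. Here $\Lambda=\sqrt{2m}\,\epsilon$ for equal repeats, $\Lambda=\frac4{27}L^2$ for schedules drawn in advance, and $\Lambda=\frac4{27}\sqrt{2/(\pi e)}\,L$ for closed-loop experiments. The last value is attained by an estimator that is exactly unbiased for every non-constant tuning curve, which no experiment of bounded length can provide. Exact unbiasedness and both logarithmic rates persist, up to constant factors, for unknown and unequal sub-Gaussian noise with a known bound on its scale.

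## Author summary

Noise corrections for model fit become unreliable when a neuron responds weakly to a large stimulus set. We show that much of this difficulty comes from giving every stimulus the same number of repeats. Unequal repeats turn a square-root penalty in the number of stimuli into a logarithmic one, and we prove that no design does better in the worst case. If the responses may guide the experiment, bias can also be removed completely at no leading-order cost.

## Introduction

A low correlation between a model and a neuron may reflect a poor model or a noisy recording. Many corrections have been developed to separate the two [1–4]. Pospisil and Bair [5] defined the target as $r^2_{\rm ER}$, the squared correlation between the model and the expected response, and proved their estimator consistent. Two difficulties remained. The estimator is only approximately unbiased, and they noted that its bias at low signal-to-noise ratio (SNR) survives averaging over neurons. They also found many recordings too noisy to evaluate a model, which led them to ask how trials should be divided between stimuli and repeats.

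These studies take the data to be a table with equally many repeats of each stimulus. For such data a square-root dependence on dimension is a familiar limit in estimating quadratic functionals [6]. An experimenter, however, is free to allocate trials in other ways.

Here we optimize over all allocations and all estimators. In the Gaussian model of [5], with known variance, we obtain the asymptotic number of trials together with its leading constant. We then show that the optimum is compatible with exact unbiasedness.

## Results

We first define three classes of design and give the minimal number of trials for each. Next we describe the rule behind the closed-loop optimum. We then turn to unbiasedness, and finally relax the assumptions on the noise. All proofs are in Materials and methods.

### Three classes of design

There are $m\ge3$ stimuli. Each trial of stimulus $i$ returns an independent $N(\mu_i,\sigma^2)$ response, with $\sigma$ known. The model predictions $v_i$ are fixed and not all equal. Following [5],

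$$r^2_{\rm ER}=\frac{\big(\sum_i(v_i-\bar v)(\mu_i-\bar\mu)\big)^2}{\sum_i(v_i-\bar v)^2\sum_i(\mu_i-\bar\mu)^2},\qquad {\rm SNR}=\frac{\sum_i(\mu_i-\bar\mu)^2}{m\sigma^2}.$$

A procedure selects stimuli, stops, and reports an estimate. It may use randomization. We distinguish three classes.

- A **balanced** procedure shows every stimulus the same fixed number of times.
- A **planned** procedure draws its whole schedule before seeing any response.
- A **closed-loop** procedure may base every decision on earlier responses.

Require mean squared error at most $\epsilon^2$ for every $\mu$ with ${\rm SNR}\ge s$, where $s>0$ is given. The cost of a procedure is its largest expected number of trials over these $\mu$. Let $T_{\rm bal}$, $T_{\rm plan}$ and $T_{\rm loop}$ be the infimal costs in the three classes.

### The minimal number of trials

**Theorem 1.** *Consider any sequence of problems $(m,v,s,\epsilon)$ with*

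$$\epsilon\to0,\qquad L=\ln(m\epsilon^2)\to\infty.\tag{1}$$

*For an absolute constant $C$, each of the three costs satisfies*

$$(1-o(1))\frac{\Lambda}{s\epsilon^2}\le T\le(1+o(1))\frac{\Lambda}{s\epsilon^2}+Cm,$$

*where*

$$\Lambda_{\rm bal}=\sqrt{2m}\,\epsilon,\qquad \Lambda_{\rm plan}=\frac4{27}L^2,\qquad \Lambda_{\rm loop}=\frac4{27}\sqrt{\frac2{\pi e}}\;L.$$

The term $Cm$ is negligible at low SNR, for example when $sm\epsilon^2\le1$. The balanced optimum is attained by the estimator of [5], clipped to $[0,1]$. A leading-order improvement on its worst case therefore requires a different design.

Our planned schedule depends on neither the responses nor the model. One schedule thus serves every neuron in a simultaneous recording.

### The closed-loop rule

The expensive part of $r^2_{\rm ER}$ is the mean squared residual of the model. Let $\theta$ be the residual at one stimulus, take $\sigma=1$, and let $X_u$ be the average observed residual after $u$ repeats. The usual unbiased estimate of $\theta^2$ is

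$$M_u=X_u^2-1/u,\qquad \operatorname{Var}M_u=4\theta^2/u+2/u^2.\tag{2}$$

The term $2/u^2$ is paid even where the model is correct, and it dominates at low SNR.

The remedy is to **keep repeating a stimulus only while $M_u>0$**, that is, while its residual exceeds one standard error. Read backward in time, $M_u$ is a martingale. Consequently an early estimate can be kept for the stimuli that survive and set to zero for the others, with a small error in expectation that can be corrected exactly. Stimuli with no residual then almost always contribute zero.

### Exact unbiasedness

**Theorem 2.** *In the Gaussian model above:*

*(a) No procedure with a deterministic bound on its number of trials is unbiased for $r^2_{\rm ER}$ at every non-constant $\mu$.*

*(b) Under (1), the upper bound on $T_{\rm loop}$ in Theorem 1 is attained by a procedure that is exactly unbiased at every non-constant $\mu$. Its variance and expected number of trials are finite at every such $\mu$, including those with ${\rm SNR}<s$.*

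Like the estimator of [5], the unbiased estimate can fall outside $[0,1]$.

### Unknown and unequal noise

Suppose now that trials are independent and each stimulus has its own unknown response distribution, subject to

$${\rm E}\,e^{\lambda(Y-\mu_i)}\le e^{\lambda^2\sigma^2/2}\quad\text{for all real }\lambda.\tag{3}$$

Only the bound $\sigma$ is known, and SNR is defined relative to it. This covers bounded responses and Gaussian responses with unequal variances.

**Theorem 3.** *There is an absolute $\epsilon_0>0$ such that, for all $m\ge3$, $v$, $s>0$ and $\epsilon\le\epsilon_0$, the worst-case costs under (3) satisfy*

$$T_{\rm plan}\asymp m+\frac{\ln^2(e+m\epsilon^2)}{s\epsilon^2},\qquad T_{\rm loop}\asymp m+\frac{\ln(e+m\epsilon^2)}{s\epsilon^2},$$

*up to absolute constant factors. The closed-loop rate is attained by an estimator that is exactly unbiased for every non-constant $\mu$ and all noise satisfying (3).*

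These results can be read as SNR thresholds. Fix a small $\epsilon$, let $m$ be large, and allow $T\ge Cm$ trials on average. In the Gaussian model, the lowest SNR at which accuracy $\epsilon$ can be guaranteed has order $\sqrt m/T$, $(\ln m)^2/T$ and $(\ln m)/T$ in the three classes.

## Discussion

### Summary

At low SNR, the polynomial gain over equal repeats is already available without feedback. Feedback removes one further logarithm, and the remaining logarithm cannot be removed. Requiring exact unbiasedness does not change the leading closed-loop cost.

### Relationship to prior methods

Robertson [7] optimized the common group size for Gaussian random effects. Our tuning curves are arbitrary, so their variance may lie in a few stimuli or be spread over many.

The closest precursor of our schedules is the precision sampling of Andoni, Krauthgamer and Onak [8]. They estimate a sum by requesting its terms at random, heavy-tailed precisions. Their errors are bounded and adversarial, and their upper and lower bounds differ by a factor $1/\epsilon$. Baharav et al. [9] adaptively estimate smooth functions of many means, with a matching lower bound for linear functions. Maiti, Xu and Jamieson [10] estimate a Euclidean norm with no logarithmic penalty in dimension, but they may measure arbitrary linear combinations of coordinates.

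Several ingredients of our proofs are borrowed. Discarding unpromising coordinates underlies distilled sensing [11], and thresholds of the form $\sqrt{2\ln(1/\text{sparsity})}$ are standard in sparse detection [12]. We use inverse-probability weighting [13] and a randomized series for a reciprocal mean [14]. Lee and Valiant [15] reduced an adaptive lower bound for many coins to one for a single coin. Square-root boundaries, and special functions that give sharp Brownian inequalities, appear in Shepp [16] and Davis [17]. To our knowledge the sharp costs, the estimator based on Eq 5, and the attainment of the optimum without bias are new.

### Further work

Our bounds are worst-case. The hardest residuals are sparse and span many amplitudes, and restricted classes of tuning curves may be cheaper. The remainder terms decay slowly and we have not optimized them or run simulations, so the savings in a particular experiment remain to be measured. We also assume independent trials, which excludes adaptation to repeated stimuli.

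## Materials and methods

### Assumptions and terminology

Scale responses so that $\sigma=1$. A bar denotes an average over stimuli. Standardize the model so that $\bar v=0$ and $\overline{v^2}=1$, and write

$$Q={\rm SNR},\qquad \alpha=\overline{v\mu},\qquad R=r^2_{\rm ER}=\alpha^2/Q.$$

Let $\phi$ be the standard normal density and $c_*=2\phi(1)=\sqrt{2/(\pi e)}$. We write $\|\cdot\|_p$ for the $L^p$ norm and $U$ for an independent uniform variable on $[0,1]$. Constants $c,C$ are absolute, and $C_\delta$ depends only on $\delta$. The parameter $\delta\in(0,1/4)$ is held fixed in the limit (1) and then sent to zero. Different stages of a procedure use different trials.

Partial sums of $N(\theta,1)$ trials can be interpolated with simulated Brownian bridges, without knowing $\theta$. We may therefore observe $X_u=\theta+B_u/u$ in continuous time, where $B$ is a standard Brownian motion. A duration $u$ costs at most $u+1$ trials.

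### Estimating one squared residual

**Lemma 1.** *Let $\gamma,K>0$ satisfy $\ln(K/\gamma)=L+O(1)$. There are a closed-loop rule and a planned rule, each returning $W$ such that, uniformly in $\theta$,*

$${\rm E}W=\theta^2,\qquad \gamma\operatorname{Var}W\le(1+o(1))\theta^2+o(1/K).\tag{4}$$

*Their expected durations are at most $\gamma[(c_*+o(1))L+\sqrt L\,K\theta^2]$ and $(1+o(1))\gamma L^2$, respectively.*

**Proof for the closed-loop rule.** Put $u_0=\gamma\sqrt L$ and $u_1=K\sqrt L$. Observe until $u_0$. If $U\le\gamma M_{u_0}$, continue until $M_u$ hits zero or $u=u_1$. Set $W_+=\max(M_{u_0},1/\gamma)$ if $u_1$ is reached, and $W_+=0$ otherwise.

Independently, with probability $\gamma/u_1$, observe a fresh path $M'$ until $u_1$ and set $W_-=(u_1/\gamma)(-M'_{u_1})_+$. Otherwise set $W_-=0$. Return $W=W_+-W_-$.

*Mean.* By time inversion, $w\mapsto X_{1/w}$ is a Brownian motion started at $\theta$. Hence $M_{1/w}=X_{1/w}^2-w$ is a continuous martingale in $w$. Stopping it at zero gives, for $u\ge u_0$,

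$${\rm E}\big[M_{u_0}\mathbf 1\{M>0\text{ on }[u_0,u]\}\,\big|\,X_u\big]=(M_u)_+.\tag{5}$$

Let $F=M_{u_0}\mathbf 1\{M>0\text{ on }[u_0,u_1]\}$. Averaging $W_+$ over $U$ gives $F$. Therefore

$${\rm E}W={\rm E}(M_{u_1})_+-{\rm E}(-M_{u_1})_+=\theta^2.$$

*Duration.* By (5), the first path is still being observed at time $u>u_0$ with probability at most $\gamma{\rm E}(M_u)_+$. Moreover,

$${\rm E}(M_u)_+=\theta^2+\frac{{\rm E}(1-uX_u^2)_+}{u}\le\theta^2+\frac1u\int_{-1}^1(1-z^2)\phi(z)\,dz=\theta^2+\frac{c_*}u.$$

The inequality holds because the normal expectation of a symmetric unimodal function is largest at mean zero. Integrate over $[u_0,u_1]$ and add $u_0+\gamma$ to obtain the stated duration.

*Variance.* Averaging $W_+^2$ over $U$ gives at most $F^2+F/\gamma$. Also ${\rm E}F\le\theta^2+1/u_1$ and ${\rm E}W_-^2\le1/(\gamma u_1)$. It remains to bound $\operatorname{Var}F$.

The variable $F$ is the value at $w=1/u_0$ of the martingale started from $(M_{u_1})_+$ at $w=1/u_1$ and absorbed at zero. Let $\mathcal S_w$ be the event that it is still positive at $w$. On this event its quadratic variation grows at rate $4(M_{1/w}+w)$, and ${\rm E}[M_{1/w};\mathcal S_w]={\rm E}F$.

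For $w\ge2/u_1$, survival from $w/2$ to $w$ requires $|X|$ to stay above $\sqrt{w/2}$. Its initial distance from this level is at most $M_{2/w}/\sqrt{2w}$. By the reflection principle, the conditional probability of survival is at most $M_{2/w}/w$. Thus $w\,{\rm P}(\mathcal S_w)\le{\rm E}F+2/u_1$ for every $w\ge1/u_1$, and

$$\operatorname{Var}F\le\operatorname{Var}M_{u_1}+\frac{8({\rm E}F+1/u_1)}{u_0}\le\frac{C(\theta^2+1/u_1)}{u_0}.$$

This proves (4). ∎

**Proof for the planned rule.** Let $w_j=\gamma^{-1}(1+\delta)^{-j}$ for $0\le j\le J$, where $J$ is the first index with $w_J\le1/K$. Set

$$\lambda_j=\frac{2\ln(Kw_j)+\delta L}{(1-\delta)^2},\qquad u_j=\frac{\lambda_j}{w_j}.$$

For large $L$, $\lambda_j\ge\delta L$ and the $u_j$ increase. Schedule the duration $(1+\delta)u_j$ for the largest $j$ with $U\le\gamma w_j$. Its expectation is

$$\gamma\Big[\delta\sum_{j<J}\lambda_j+(1+\delta)\lambda_J\Big]=(1+O(\delta))\gamma L^2.$$

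Let $\iota$ be the first $j$ with $X_{u_j}^2\ge w_j$, or $J$ if there is none. If $U\le\gamma w_\iota$, compute the estimate (2) from the increment over $[u_\iota,(1+\delta)u_\iota]$ and divide it by $\gamma w_\iota$. Otherwise return zero. This uses only scheduled data, and ${\rm E}[W\mid\iota]=\theta^2$. Since $\gamma w_0=1$, Eq 2 gives

$$\gamma\operatorname{Var}W\le\theta^4\,{\rm E}\frac{\mathbf 1\{\iota\ge1\}}{w_\iota}+\frac{4\theta^2}{\delta^2L}+\frac{2\,{\rm E}w_\iota}{\delta^4L^2}.\tag{6}$$

For the first term, take $\theta\ne0$ and consider the event $\iota=j+1$. If $w_j>(1-\delta)^2\theta^2$, then $1/w_{j+1}\le(1+O(\delta))/\theta^2$. For the other $j$, the event requires $|X_{u_j}|<(1-\delta)|\theta|$, which has probability at most $\exp(-\delta^3L\theta^2/(2w_j))$. The ratios $\theta^2/w_j\ge1$ grow geometrically, so these indices contribute $o(1/\theta^2)$. The first term of (6) is therefore at most $(1+O(\delta))\theta^2$.

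For the last term, if $j<J$ and $w_j>\theta^2/\delta^2$, then

$$w_j{\rm P}(\iota=j)\le2w_je^{-(1-\delta)^2\lambda_j/2}=2e^{-\delta L/2}/K.$$

There are at most $C_\delta L$ such indices, so ${\rm E}w_\iota\le\theta^2/\delta^2+2/K$ for large $L$. Letting $\delta\to0$ slowly proves the lemma. ∎

### An unbiased estimate of $1/Q$

This subsection assumes only (3). Put $p=1$ for closed-loop procedures and $p=2$ for planned ones, and define

$$\mathcal C_p(t,\eta)=m+\frac{\ln^p(e+m\eta^2)}{t\eta^2}.$$

**Lemma 2.** *For $t>0$ and $0<\eta\le1$, each of these two classes contains a procedure, called a $(t,\eta)$-block, that returns $\tilde Q$ with*

$${\rm E}\tilde Q=Q,\qquad\operatorname{Var}\tilde Q\le\eta^2t(Q+t).$$

*For every $\mu$ it uses at most $C\,\mathcal C_p(t,\eta)$ trials on average.*

**Proof.** First consider one stream of observations with mean $\theta$ satisfying (3), and fix $\gamma,K>0$. Let $k_j=2^j\lceil\gamma\rceil$, let $J\ge0$ be the first index with $k_J\ge K$, and put $\lambda=8(J+1)$.

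Let $X_0,\dots,X_J$ be means of independent batches of sizes $k_j$. Let $\iota$ be the first $j$ with $k_jX_j^2\ge\lambda$, or $J$ if there is none. Define

$$P_0=1,\qquad P_{j+1}=\min\{P_j,\ \gamma(X_j^2+1/k_j)\}.$$

Collect batch $j$ exactly when $j\le\iota$ and $U\le P_j$. If batch $\iota$ is collected, take two more batches of that size, with means $X',X''$, and return $W=X'X''/P_\iota$. Otherwise return zero. Then ${\rm E}W=\theta^2$. Since $P_\iota\ge\gamma/k_\iota$,

$$\gamma\operatorname{Var}W\le\theta^4\gamma\,{\rm E}(P_\iota^{-1}-1)+2\theta^2+{\rm E}k_\iota^{-1}.$$

For $\theta\neq0$, we have $\gamma(P_\iota^{-1}-1)\le4/\theta^2+\sum_jk_j\mathbf 1\{|X_j|<|\theta|/2\}$. Its expectation is at most $4/\theta^2+\sum_jk_je^{-k_j\theta^2/8}\le C/\theta^2$. When $k_j\theta^2<1$, the threshold is crossed at $j$ with probability at most $2e^{-\lambda/8}\le2^{-J}$. Hence ${\rm E}k_\iota^{-1}\le\theta^2+3/K$, and

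$$\gamma\operatorname{Var}W\le C(\theta^2+1/K).\tag{7}$$

The expected number of observations is at most

$$3k_0+6\gamma\sum_{j<J}\big(1+{\rm E}[k_jX_j^2;\,k_jX_j^2<\lambda]\big)\le C(1+\gamma\lambda).$$

Indeed, the inner expectation is at most $1+k_j\theta^2$ when $k_j\theta^2\le4\lambda$, and at most $\lambda e^{-\lambda/2}\le1$ otherwise.

Batch $j+1$ can be needed only if $U\le\gamma(\lambda+1)/k_j$. Scheduling three batches at level $0$ and at each such level gives a planned version, of expected size at most $C(1+\gamma\lambda^2)$.

Now draw one reference stimulus $i_0$ uniformly. Differences between fresh trials of $i$ and $i_0$, divided by $\sqrt2$, satisfy (3) and have mean $\theta_i=(\mu_i-\mu_{i_0})/\sqrt2$. Here $Q=2(\overline{\theta^2}-\bar\theta^2)$ and ${\rm E}\,\overline{\theta^2}=Q$.

Compute $W_i$ for every $i$, with $K=1/t$ and $\gamma=C_1/(mt\eta^2)$. Also compute two independent grand means $\hat\theta',\hat\theta''$, each from $\lceil\gamma\rceil$ differences per stimulus. Then $\tilde Q=2(\bar W-\hat\theta'\hat\theta'')$ is unbiased given $i_0$. By (7), its variance is at most $C(Q+t)/(m\gamma)+C/(m\gamma)^2$. A large absolute $C_1$ gives the variance bound, and $\lambda\le C\ln(e+m\eta^2)$ gives the cost. ∎

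**Lemma 3.** *Let $\eta$ be below a small absolute constant. There are closed-loop procedures returning $H>0$ and $G$ such that, for every $Q>0$,*

$$\|QH-1\|_2\le C\eta,\qquad\|H^{-1}-Q\|_2\le C\eta(Q+s),$$

$${\rm E}G=1/Q,\qquad\|QG-1\|_2\le C\eta.$$

*Their expected numbers of trials are finite, and at most $C\,\mathcal C_1(s,\eta)$ when $Q\ge s$. There is also a planned procedure, of cost at most $C\,\mathcal C_2(s,\eta)$, returning $G$ with $\|QG-1\|_2\le C\eta$ when $Q\ge s$.*

**Proof.** In round $j\ge0$, put $t_j=2^{-j-1}s$ and $\eta_j=2^{-j}\eta$. Let $Y_j$ be the median of three $(t_j,\eta_j)$-blocks, and let $H_j=1/\max(Y_j,t_j)$. Stop at the first $J$ with $Y_J\ge t_J$, and return $H=H_J$.

We have ${\rm E}(Y_j-Q)^2\le3\eta_j^2t_j(Q+t_j)$. If $t_j\le Q$, Chebyshev's inequality also gives

$${\rm P}(Y_j<Q/2)\le192\,\eta_j^4t_j^2/Q^2.\tag{8}$$

Once $t_j\le Q/2$, each round therefore fails to stop with probability at most $1/16$. The cost bound grows by at most a factor of $8$ per round. This proves the claims on cost, since $t_0\le Q/2$ when $Q\ge s$. Summing the bounds on ${\rm E}(Y_j-Q)^2$ proves the claim on $H^{-1}$.

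Suppose $t_j\le Q$. Then $|QH_j-1|\le2|Y_j-Q|/Q$ on $\{Y_j\ge Q/2\}$, and $|QH_j-1|\le Q/t_j$ otherwise. By (8), ${\rm E}(QH_j-1)^2\le C\eta_j^2$. If instead $t_j>Q$, then

$${\rm E}[(QH_j-1)^2;\,Y_j\ge t_j]\le{\rm E}(Y_j-Q)^2/t_j^2\le6\eta_j^2.$$

Summing over $j$ proves the claim on $QH$. The planned estimator is $G=H_0$, computed from planned blocks.

For the unbiased estimator, run one more $(t_J,\eta_J)$-block and set $\zeta=H\tilde Q$. Given the earlier rounds, $\zeta$ has mean $QH$ and variance at most $\eta^2(QH+1)$. So ${\rm E}\zeta=Q\,{\rm E}H$ and $\|1-\zeta\|_2\le C\eta$.

Take independent copies $(H^{(k)},\zeta^{(k)})$, and an independent integer $k^*\ge0$ with ${\rm P}(k^*\ge k)=2^{-k}$. Define

$$G=\sum_{k=0}^{k^*}2^kH^{(k)}\prod_{j<k}(1-\zeta^{(j)}).$$

This uses two copies on average. The $k$th term has $L^2$ norm at most $\|H\|_2(2C\eta)^k$. Hence the series converges in $L^2$, $\|QG-1\|_2\le C\eta$, and

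$${\rm E}G={\rm E}H\sum_{k\ge0}(1-{\rm E}\zeta)^k=1/Q.\qquad∎$$

### Upper bounds and unbiasedness

**Planned and closed-loop designs in Theorems 1 and 2(b).** Use Lemma 3 with $\eta=\epsilon^{2/3}$. When $Q\ge s$, each call costs $O(m)+o(L^p/(s\epsilon^2))$. Obtain independent $G_1,G_2$. In the closed-loop case also obtain $H$; in the planned case set $H=1/s$.

Run a balanced stage with $T_0=m\lceil\sqrt L/(ms\epsilon^2)\rceil$ trials. Least squares gives independent $\hat c\sim N(\bar\mu,1/T_0)$ and $\hat\alpha\sim N(\alpha,1/T_0)$. The residuals $\theta_i=\mu_i-\hat c-\hat\alpha v_i$ satisfy

$$\overline{\theta^2}=(1-R)Q+(\hat c-\bar\mu)^2+(\hat\alpha-\alpha)^2.$$

Apply Lemma 1 to each residual, with $K=H$ and $\gamma=4H/(27m\epsilon^2)$. Let $\hat\alpha'$ come from a second balanced stage of the same size. Set

$$\hat Q=\hat\alpha^2+\bar W-3/T_0,\qquad\hat A=\hat\alpha'^2-1/T_0,$$

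and report

$$\hat R=\hat A\,(G_1+G_2-G_1G_2\hat Q).\tag{9}$$

The four ingredients of (9) are independent, with ${\rm E}\hat Q=Q$ and ${\rm E}\hat A=\alpha^2$. In the closed-loop case, ${\rm E}H^2$ and ${\rm E}H^{-2}$ are finite for every $Q>0$. The variance and expected number of trials are then finite, and

$${\rm E}\hat R=\alpha^2(2/Q-1/Q)=R.$$

Now let $Q\ge s$. In both classes ${\rm E}H^{-2}\le(1+o(1))Q^2$. The variances of $\hat A$ and of $\hat\alpha^2+\overline{\theta^2}$ are $O(Q/T_0+T_0^{-2})=o(\epsilon^2Q^2)$. Eq 4 therefore gives

$$\operatorname{Var}(\hat Q/Q)\le\big(\tfrac{27}4(1-R)+o(1)\big)\epsilon^2.$$

Put $e_k=QG_k-1$ and $\Delta=e_1e_2+(1+e_1)(1+e_2)(\hat Q/Q-1)$. Then $\hat R=(\hat A/Q)(1-\Delta)$, and $\|e_1e_2\|_2\le C\eta^2=o(\epsilon)$. By independence,

$${\rm E}(\hat R-R)^2\le\big(\tfrac{27}4R^2(1-R)+o(1)\big)\epsilon^2\le(1+o(1))\epsilon^2.$$

The planned rules have total expected duration at most $(1+o(1))\Lambda_{\rm plan}/(s\epsilon^2)$. For the closed-loop rules, ${\rm E}H^2\le(1+o(1))/Q^2$, so the total is at most

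$$\frac4{27\epsilon^2}\Big[(c_*+o(1))L\,{\rm E}H+\sqrt L\;{\rm E}H^2\;{\rm E}\,\overline{\theta^2}\Big]\le(1+o(1))\frac{\Lambda_{\rm loop}}{Q\epsilon^2}.$$

Rounding and the balanced stages add $O(m)+o(L/(s\epsilon^2))$. Replacing $\epsilon$ by $(1-\delta)\epsilon$ meets the accuracy requirement exactly. ∎

**Balanced designs.** Take $n=\lceil\sqrt{2/m}/(s\epsilon)\rceil$ repeats, with stimulus means $Y_i$. The estimator of [5] is $\hat A/\hat Q$, where now

$$\hat A=\overline{vY}^{\,2}-\frac1{mn},\qquad\hat Q=\overline{(Y-\bar Y)^2}-\frac{m-1}{mn}.$$

These are unbiased for $\alpha^2$ and $Q$. For $Q\ge s$, $\operatorname{Var}\hat A=o(\epsilon^2Q^2)$ and

$$\operatorname{Var}\hat Q\le\frac{4Q}{mn}+\frac2{mn^2}\le(1+o(1))\epsilon^2Q^2.$$

A non-central $\chi^2$ variable has kurtosis at most $15$, so ${\rm P}(|\hat Q/Q-1|>\epsilon^{1/4})=O(\epsilon^3)$. The clipped ratio thus has mean squared error at most

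$$(1+o(1))\,{\rm E}(\hat A-R\hat Q)^2/Q^2+O(\epsilon^3)\le(1+o(1))\epsilon^2.$$

Adjust $\epsilon$ as before. ∎

**Upper bounds in Theorem 3.** Take two independent balanced estimates $\hat\alpha',\hat\alpha''$, each with $\lceil1/(ms\eta^2)\rceil$ repeats. Each is unbiased for $\alpha$, with variance at most $s\eta^2$. By Lemma 3, $\hat\alpha'\hat\alpha''G$ has root mean squared error at most $C\eta$ when $Q\ge s$. In the closed-loop case it is unbiased for every $Q>0$. Take $\eta=c\epsilon$. ∎

### Lower bounds in Theorem 1

**Reduction to one stimulus.** Fix $\rho\in(0,1]$, and let $t$ range over $[(1-\rho+\delta)s,(1-\rho+2\delta)s]$. Let $\Pi$ be a symmetric measure on $0<|\xi|\le b$, with total mass $|\Pi|$, such that

$$\int\xi^2\,d\Pi=1,\qquad s|\Pi|\to0,\qquad b^2=o(sm\epsilon^2).\tag{10}$$

Draw $\xi_i$ independently from $(1-t|\Pi|)\delta_0+t\Pi$, where $\delta_0$ is the point mass at zero. Set $\mu=\sqrt{\rho s}\,v+\xi$, so that

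$$\alpha=\sqrt{\rho s}+\overline{v\xi},\qquad Q=\rho s+2\sqrt{\rho s}\,\overline{v\xi}+\overline{\xi^2}-\bar\xi^2.$$

Both $\bar\xi$ and $\overline{v\xi}$ are bounded by $b$ and have second moment $t/m$. Also $\operatorname{Var}\overline{\xi^2}\le b^2t/m$. Hence

$${\rm E}(\alpha^2-\rho s)^2+{\rm E}(Q-\rho s-t)^2=o(s^2\epsilon^2).$$

With $\psi(t)=\rho s/(\rho s+t)$, it follows that ${\rm P}(Q<s)$ and ${\rm E}[(R-\psi(t))^2;Q\ge s]$ are $o(\epsilon^2)$, uniformly in $t$.

Take any procedure with the required accuracy and cost $T$. Choose $\omega=o(\epsilon^2)$ such that $\sup_t{\rm P}(Q<s)=o(\omega)$. Clip the estimate to $[0,1]$, and abort with estimate zero if the number of trials would exceed $T/\omega$. This preserves the class of the design. By Markov's inequality, the modified procedure estimates $\psi(t)$ with mean squared error at most $(1+o(1))\epsilon^2$. Its length is bounded, with expectation at most $(1+o(1))T$ for every $t$.

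Let $I(t)$ be the Fisher information of its data. The likelihood, given below, is a positive polynomial in $t$. For a smooth prior density $q$ vanishing at the endpoints, the van Trees inequality [18] states that

$$\int{\rm E}_t(\hat\psi-\psi(t))^2\,q\ \ge\ \frac{(\int\psi'q)^2}{\int Iq+\int q'^2/q}.$$

The squared-cosine density has $\int q'^2/q=4\pi^2/(\delta s)^2$. Since $-\psi'\ge\rho/(s(1+2\delta)^2)$ and $\epsilon\to0$,

$$\sup_tI(t)\ge(1-O(\delta))\frac{\rho^2}{s^2\epsilon^2}.\tag{11}$$

Let $N_i$ be the number of trials of stimulus $i$, and $S_i$ the sum of its responses after subtracting $\sqrt{\rho s}\,v_i$ from each. Relative to $\xi=0$, the likelihood is $\prod_i(1+tD_i)$, where $D_i=D(N_i,S_i)$ and

$$D(u,x)=\int\big(\cosh(\xi x)e^{-\xi^2u/2}-1\big)\,\Pi(d\xi).$$

The score is $\sum_iD_i/(1+tD_i)$. Its $i$th term is the posterior mean of the bounded prior score of $\xi_i$, so it evolves as a martingale starting at zero. Each trial changes only one term, so the terms are orthogonal. With $\Psi(y)=y^2/(1+y)$, and ${\rm E}^{(i)}$ denoting expectation given $\xi_i=0$, a change of measure yields

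$$I(t)=t^{-2}\sum_i{\rm E}^{(i)}\Psi(tD_i),\qquad\sum_i{\rm E}^{(i)}N_i\le(1+o(1))T.\tag{12}$$

The second statement uses ${\rm P}(\xi_i=0)\to1$.

Under ${\rm E}^{(i)}$, condition on the procedure's randomization and on the response sequences of all other stimuli. Then $(N_i,S_i)=(\tau,B_\tau)$ for a bounded, integer-valued Brownian stopping time $\tau$. In a planned design, $\tau$ is a constant.

We take $\rho=2/3$ and construct measures $\Pi$ for which

$${\rm E}\Psi(tD(\tau,B_\tau))\le(1+O(\delta))\,t\,{\rm E}\tau/\kappa,\tag{13}$$

with $\kappa=c_*L$ for stopping times and $\kappa=L^2$ for constants. Since $t\ge s/3$, Eqs 11–13 give $T\ge(1-O(\delta))\frac4{27}\kappa/(s\epsilon^2)$, as required.

Both constructions use one elementary inequality. For $y\ge-1/2$ and $1\le k\le2$, we have $\Psi(y)\le\min(|y|,2|y|^k)$. If $|y|\le y_1+y_2$ with $y_1,y_2\ge0$, separating the cases $y_2\le\delta y_1$ and $y_2>\delta y_1$ gives

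$$\Psi(y)\le(1+\delta)y_1+C_\delta y_2^k.\tag{14}$$

This applies to $y=tD$, because $tD\ge-t|\Pi|\to0$. Both measures are supported on $a\le|\xi|\le b$, where $a^2=se^{\delta L}$ and $b^2=se^{(1-\delta)L}$.

**Closed-loop designs.** Define $t\Pi(d\xi)=\beta|\xi|^{-3}d\xi$, with $\beta=t/((1-2\delta)L)$. Then (10) holds. Let $h(z)=0$ for $z\le1$, and for $z>1$ let

$$h(z)=(z^2-1)\int_1^z\frac{1-y\phi(y)/\phi(1)}{\phi(y)(y^2-1)^2}\,dy.$$

The function $y\phi(y)$ is largest at $1$, so the integrand is non-negative and bounded near $1$. Thus $h$ is non-negative, $C^1$ and piecewise $C^2$, with locally bounded second derivative. Differentiation gives $h''-zh'+2h=1/\phi(1)$ for $z>1$. L'Hôpital's rule gives $h(z)\sim1/(z^3\phi(z))$ as $z\to\infty$.

Set $V(u,x)=u\,h(|x|/\sqrt u)$ and $V(0,0)=0$. Then

$$\big(\partial_u+\tfrac12\partial_x^2\big)V=c_*^{-1}\mathbf 1\{|x|>\sqrt u\}.$$

Also ${\rm E}V(u,B_u)=u\,{\rm E}h(|B_1|)\to0$ as $u\downarrow0$, since $h\phi$ is integrable. Itô's formula, localization and Fatou's lemma yield

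$${\rm E}V(\tau,B_\tau)\le{\rm E}\tau/c_*.\tag{15}$$

We now compare $D$ with $V$. Put $z=|x|/\sqrt u$. By Laplace's method, as $z\to\infty$,

$$\int_{|\xi x|>1}\cosh(\xi x)e^{-\xi^2u/2}\frac{d\xi}{|\xi|^3}=u\int_{|y|>1/z}e^{yz-y^2/2}\frac{dy}{|y|^3}\sim\frac u{z^3\phi(z)}.$$

So this integral is at most $(1+\delta)V(u,x)$ once $z$ exceeds some $z_\delta$. The rest of the integrand of $D$ is bounded as follows:

- its negative part is always at most $1-e^{-\xi^2u/2}\le|\xi|\sqrt u$;
- where $|\xi x|\le1$, its positive part is at most $|\xi x|$;
- if $z\le z_\delta$, its absolute value is at most $C_\delta|\xi|\sqrt u$ for every $\xi$.

Since $\int_{|\xi|\ge a}\xi^{-2}d\xi=2/a$, we obtain for all $(u,x)$

$$|tD(u,x)|\le(1+\delta)\beta V(u,x)+C_\delta\beta(\sqrt u+|x|)/a.$$

Apply (14) with $k=2$, then (15) and ${\rm E}B_\tau^2={\rm E}\tau$:

$${\rm E}\Psi(tD)\le\beta\,{\rm E}\tau\,\big[(1+\delta)^2/c_*+C_\delta\beta/a^2\big].$$

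As $\beta/a^2\to0$, this is (13). ∎

**Planned designs.** Define $t\Pi(d\xi)=2\beta\ln(\xi^2/s)|\xi|^{-3}d\xi$, with $\beta=t/((1-2\delta)L^2)$. Again (10) holds, and

$$t\Pi(\xi^2\ge w)\le2\beta\,\frac{1+\ln(w/s)}{w}\quad\text{for }w\ge s.\tag{16}$$

Fix $\tau=u>0$ and put $\ell=\ln(1/(su))$. If $\ell\le\delta L/2$, then

$${\rm E}\Psi(tD)\le{\rm E}|tD|\le2t|\Pi|\le4\beta u(1+\delta L)e^{-\delta L/2}=o(\beta u).$$

Otherwise set $w=2(1-\delta)\ell/u$, and let

$$y_1=t\int_{\xi^2>w}\cosh(\xi B_u)e^{-\xi^2u/2}\,d\Pi.$$

By (16), ${\rm E}y_1=t\Pi(\xi^2>w)\le(1+o(1))\beta u/(1-\delta)$. Let $y_2=|tD-y_1|$. We use

$$\big\|\cosh(\xi B_u)e^{-\xi^2u/2}-1\big\|_{1+\delta}\le2\xi^2u\,e^{\delta\xi^2u/2}.$$

For $\xi^2u\le1$, this holds because the squared $L^2$ norm is $\cosh(\xi^2u)-1$. For $\xi^2u>1$, it follows from $\|e^{\xi B_u-\xi^2u/2}\|_{1+\delta}=e^{\delta\xi^2u/2}$. Minkowski's inequality and (10) now give

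$$\|y_2\|_{1+\delta}\le{\rm E}y_1+2tu\,e^{\delta(1-\delta)\ell}\le C(su)^{1-\delta+\delta^2}.$$

Therefore ${\rm E}y_2^{1+\delta}\le C(su)^{1+\delta^3}\le Csu\,e^{-\delta^4L/2}=o(\beta u)$. Eq 14 with $k=1+\delta$ proves (13). ∎

**Balanced designs.** We may assume $mn\le\sqrt{2m}/(s\epsilon)$. Take $\rho=1$ and $a^2=sL$, and let $\Pi$ place mass $1/(2a^2)$ at each of $\pm a$. Then (10) holds and $na^2\to0$. By (12),

$$I(t)\le m\,\frac{\cosh(na^2)-1}{a^4(1-t/a^2)}=(1+o(1))\frac{mn^2}2.$$

Eq 11 gives $mn\ge(1-O(\delta))\sqrt{2m}/(s\epsilon)$. This completes the proof of Theorem 1. ∎

### Remaining lower bounds

**Theorem 3.** Gaussian noise satisfies (3). Theorem 1 holds along every sequence, so it supplies the logarithmic lower bounds whenever $\epsilon$ is below, and $m\epsilon^2$ above, suitable absolute constants. It remains to show $T_{\rm loop}\ge c/(s\epsilon^2)$ and $T_{\rm loop}\ge cm$.

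A vertex of $\{w\in[-1,1]^m:\bar w=\overline{vw}=0\}$ has at least $m-2$ coordinates equal to $\pm1$. Rescale it so that $\overline{w^2}=1$; then $w_i^2\le3$. Compare the tuning curves $\sqrt s(v+w)$ and $\sqrt s(v+(1+20\epsilon)w)$. For small $\epsilon$, their values of $R$ differ by at least $8\epsilon$. By Chebyshev's inequality, an accurate procedure distinguishes them with error probabilities at most $1/16$. The Kullback–Leibler divergence between the two experiments is at most $600\,Ts\epsilon^2$, so $T\ge c/(s\epsilon^2)$.

Next start from $\mu=\sqrt s\,v$, where $R=1$, and send one coordinate $\mu_i$ to infinity. Then $R\to v_i^2/(m-1)$, which is at most $1/2$ for at least $m-2$ indices. The two experiments agree until stimulus $i$ is shown. For small $\epsilon$, each of these stimuli must therefore be shown with probability at least $1/2$ under $\sqrt s\,v$. Hence $T\ge(m-2)/2\ge m/6$. ∎

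**Theorem 2(a).** Suppose the number of trials is bounded and the estimator is unbiased at every non-constant $\mu$. Choose a simplex in $\mathbb R^m$ with non-constant vertices and with $0$ in its interior. Let $S_i$ now be the sum of the raw responses to stimulus $i$. The likelihood relative to $\mu=0$ is $\exp\sum_i(\mu_iS_i-\mu_i^2N_i/2)$.

By convexity and the bound on the $N_i$, throughout the simplex this is at most a constant times the sum of the likelihoods at the vertices. The estimator is integrable at each vertex. By dominated convergence, its expectation is continuous at $\mu=0$. But $R=1$ along the ray through $v$, and $R=0$ along the ray through the vector $w$ above. This is a contradiction. ∎

## References

1. Sahani M, Linden JF. How linear are auditory cortical responses? Advances in Neural Information Processing Systems 15. 2003:125–132.
2. Haefner RM, Cumming BG. An improved estimator of variance explained in the presence of noise. Advances in Neural Information Processing Systems. 2008:585–592.
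3. Schoppe O, Harper NS, Willmore BDB, King AJ, Schnupp JWH. Measuring the performance of neural models. Frontiers in Computational Neuroscience. 2016;10.
4. Maier A, Gruaz L, Schrimpf M, Brea J. Accuracy of noise ceiling estimators for brain scores. arXiv:2611.32792. 2026.
5. Pospisil DA, Bair W. The unbiased estimation of the fraction of variance explained by a model. PLoS Computational Biology. 2021;17(8):e1009212.
6. Collier O, Comminges L, Tsybakov AB. Minimax estimation of linear and quadratic functionals on sparsity classes. Annals of Statistics. 2017;45:923–958.
7. Robertson A. Experimental design in the evaluation of genetic parameters. Biometrics. 1959;15:219–226.
8. Andoni A, Krauthgamer R, Onak K. Streaming algorithms via precision sampling. FOCS 2011. arXiv:1011.1263.
9. Baharav TZ, Cheng G, Pilanci M, Tse D. Approximate function evaluation via multi-armed bandits. arXiv:2203.10124. 2022.
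10. Maiti A, Xu Y, Jamieson K. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663. 2026.
11. Haupt J, Castro RM, Nowak R. Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Transactions on Information Theory. 2011;57:6222–6235.
12. Donoho D, Jin J. Higher criticism for detecting sparse heterogeneous mixtures. Annals of Statistics. 2004;32:962–994.
13. Horvitz DG, Thompson DJ. A generalization of sampling without replacement from a finite universe. Journal of the American Statistical Association. 1952;47:663–685.
14. Moka SB, Kroese DP, Juneja S. Unbiased estimation of the reciprocal mean for non-negative random variables. Winter Simulation Conference. 2019.
15. Lee JCH, Valiant P. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA 2021.
16. Shepp LA. A first passage problem for the Wiener process. Annals of Mathematical Statistics. 1967;38:1912–1914.
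17. Davis B. On the $L^p$ norms of stochastic integrals and other martingales. Duke Mathematical Journal. 1976;43:697–704.
18. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli. 1995;1:59–79.
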